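\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\OG}{\mathrm O}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\Cost}{\mathcal C}
\newcommand{\HC}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\bone}{\boldsymbol 1}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bW}{\boldsymbol W}
\newcommand{\dd}{\,\mathrm d}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{The Centered Spike Process, Sparsity, and the Haar Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simple spike process produces a randomly chosen standard basis vector of $\R^n$, and its best sparsifying basis (BSB) is the standard basis. We ask what the BSB becomes when the mean is subtracted first, as is customary in sparse coding.

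We prove that for dyadic $n$ and every $\ell^p$ cost with $0\le p\le 1/2$, the BSB among all orthonormal bases is the Haar basis. It is unique up to relabeling and signs, and no redundant Parseval frame does better. This follows from a source coding inequality for sparsity: for any law of the spike location, the $\ell^p$ cost of the whitened process is at least the Havrda--Charv\'at entropy of order $1-p/2$ of that law, with equality only for Haar systems. Some restriction on $p$ is necessary. The inequality fails for $p>2\log_2(4/3)$, and at $p=1$ the standard basis is again asymptotically optimal. We also determine the BSB without orthonormality. The least statistically-dependent basis is unaffected by centering, so for this process sparsity produces a multiscale basis and independence does not.
\end{abstract}

\section{Introduction}

B\'enichou and Saito \cite{BS} and Saito \cite{Saito} used spike processes to compare two ways of choosing a basis for random data. The \emph{best sparsifying basis} (BSB) minimizes the expected $\ell^p$ cost of the coefficients. The \emph{least statistically-dependent basis} (LSDB) minimizes their mutual information. In those papers the LSDB is the delicate object. The BSB is always the standard basis, for unit or Gaussian amplitude, for every $p\in[0,1]$, and with or without orthonormality.

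That work was motivated by experiments in which both criteria, applied to natural images, yield localized multiscale basis functions \cite{OF,BeSe}. In such experiments the data are normally centered and whitened before a basis is sought. The spike process was not given this treatment. For the LSDB centering is irrelevant, but for the BSB it is not, since a centered spike has no zero entries. Hence our question: \emph{which basis best sparsifies the centered spike process?} A closely related question arises without changing the process. By \cite[Proposition 4.1]{Saito}, every orthonormal basis containing the constant vector is a Karhunen--Lo\`eve basis (KLB) of the simple spike process. Which KLB is the sparsest?

For $n=2^L$ and $0\le p\le1/2$, the answer to both questions is the Haar basis. More precisely, if $\bX^\circ$ is the centered process and $0<p\le1/2$, then every $B\in\OG(n)$ satisfies
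\[
E\|B^T\bX^\circ\|_p^p\ \ge\ \frac{1-n^{-p/2}}{2^{p/2}-1},
\]
with equality only for Haar bases (Theorem~\ref{thm:haar}). The process is invariant under all permutations, so the hierarchy of scales comes entirely from the cost. We derive this from an entropy bound that holds for every distribution of the spike location and every Parseval frame (Theorem~\ref{thm:entropy}).

The case $p=0$ is essentially known from combinatorics \cite{CS,Hansel}. Our contribution is the case $p>0$, on an interval of exponents that does not depend on $n$. Counting arguments do not reach it, because a very small coefficient is almost free under an $\ell^p$ cost.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:review} describes the closest earlier work. Section~\ref{sec:main} contains the theorems and their proofs, except for one calculus lemma, which is in the Appendix. Section~\ref{sec:disc} discusses the results and what remains open.

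\section{Notation and Terminology}
\label{sec:notation}

Throughout, $n\ge2$, $\log=\log_2$, $t_+=\max(t,0)$, and $|t|^0$ is $1$ for $t\ne0$ and $0$ for $t=0$. Let $\bone\in\R^n$ be the all-ones (DC) vector and let $V=\bone^\perp$. The sparsity cost of an invertible matrix $B$ for a random vector $\bX$ is
\[
\Cost_p(B\,|\,\bX)=E\|B^{-1}\bX\|_p^p,\qquad \|\bv\|_p^p=\sum_i|v_i|^p .
\]
A BSB among a set of matrices is a minimizer of this cost. We search in the orthogonal group $\OG(n)$ and in the group $\SL^\pm(n,\R)$ of matrices with determinant $\pm1$. Bases that differ in the order or signs of their vectors are identified.

With $I$ uniform on $[n]=\{1,\dots,n\}$, the \emph{simple} and the \emph{centered spike process} are
\[
\bX=\be_I,\qquad \bX^\circ=\be_I-\bone/n .
\]

More generally, let $I$ have a law $\mu=(\mu_x)_{x\in[n]}$ with all $\mu_x>0$. Let $L^2_0(\mu)$ be the space of real functions on $[n]$ with mean zero, with inner product $\langle f,g\rangle=E[fg]$. Functions $\psi_1,\dots,\psi_N\in L^2_0(\mu)$ form a \emph{Parseval frame} if $\sum_j\langle f,\psi_j\rangle^2=Ef^2$ for all $f\in L^2_0(\mu)$. Equivalently,
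\begin{equation}
\label{eq:kernel}
1+\sum_{j=1}^N\psi_j(x)\psi_j(y)=\frac{1_{\{x=y\}}}{\mu_x}\qquad(x,y\in[n]).
\end{equation}
Taking $f=\psi_j$ shows that $E\psi_j^2\le1$.

These frames describe the coefficients of the whitened spike. The covariance $\Sigma$ of $\be_I$ is invertible on $V$. Put $\bW=\Sigma^{-1/2}(\be_I-\mu)$. Then $\bv\mapsto\bv^T\bW$ is an isometry of $V$ onto $L^2_0(\mu)$. So if $\{\bb_j\}$ is an orthonormal basis or a Parseval frame of $\R^n$, the coefficients $\psi_j(I)=\bb_j^T\bW$ satisfy \eqref{eq:kernel}, and their sparsity cost is $\sum_jE|\psi_j|^p$. For uniform $\mu$ we have $\bW=\sqrt n\,\bX^\circ$.

A \emph{Haar system} for $\mu$ is built by splitting $[n]$ into two sets of equal mass, and splitting the parts in the same way until only singletons remain. Each split $S=S^+\cup S^-$ contributes the function
\[
\mu(S)^{-1/2}(1_{S^+}-1_{S^-}).
\]
These $n-1$ functions form an orthonormal basis of $L^2_0(\mu)$. Such a system exists exactly when every $\mu_x$ is a power of $1/2$. For uniform $\mu$ and $n=2^L$, adjoining $\bone$ and dividing by $\sqrt n$ gives a \emph{Haar basis} of $\R^n$, that is, the usual discrete Haar basis after a relabeling of the positions.

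Finally, the Havrda--Charv\'at entropy \cite{HC} of order $1-p/2$ is
\[
\HC_p(\mu)=\frac{\sum_x\mu_x^{1-p/2}-1}{2^{p/2}-1}.
\]
Its limit $\HC_0(\mu)=-\sum_x\mu_x\log\mu_x$ is the Shannon entropy.

\section{Review of Previous Results}
\label{sec:review}

\subsection{Spike processes}
For $\bX$, the BSB among $\OG(n)$ or $\SL^\pm(n,\R)$ is the standard basis \cite{BS}. The same holds for the \emph{generalized spike process} $Z\be_I$, where $Z$ is standard normal and independent of $I$ \cite{Saito}. For $n\ge5$, the LSDBs of $\bX$ among $\OG(n)$ are the standard basis and the Householder reflection $I_n-2\bone\bone^T/n$ \cite{BS}; see also \cite[Theorem 4.3]{Saito}.

\subsection{Counting nonzero entries}
The closest earlier result is due to Cheon and Shader \cite{CS}. They showed that the least number of nonzero entries in an $n\times n$ orthogonal matrix having a column without zeros is $(\lfloor\log n\rfloor+3)n-2^{\lfloor\log n\rfloor+1}$. They also characterized the extremal matrices and related them to the Haar wavelet.

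The weighted inequality for $p=0$ follows from Hansel's argument \cite{Hansel}. By \eqref{eq:kernel}, any two points receive opposite signs from some $\psi_j$. A random sign vector therefore agrees with all the nonzero values $\psi_j(x)$ for at most one $x$. If there are $\ell_x$ such values, this gives Kraft's inequality $\sum_x2^{-\ell_x}\le1$, and so $\sum_x\mu_x\ell_x\ge\HC_0(\mu)$. This argument says nothing about the sizes of the coefficients.

\subsection{Zero-sum vectors}
The sharp comparison of the $\ell^p$ and $\ell^2$ norms of a \emph{single} vector in $V$ is the subject of a conjecture of Holevo and Utkin, recently proved by Zhang \cite{Zhang}. For $p\le1$, a unit vector $\bv\in V$ has $\|\bv\|_p^p\ge2^{1-p/2}$. This ignores the orthogonality between basis vectors. At $p=1/2$ it gives a cost of about $1.68$ per vector, whereas we show that the optimal average tends to $1/(2^{1/4}-1)\approx5.29$.

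We also use a special case of Schinzel's determinant inequality \cite{Schinzel}: for $\bv_1,\dots,\bv_{n-1}\in V$,
\begin{equation}
\label{eq:schinzel}
\bigl|\det[\bone/\sqrt n,\bv_1,\dots,\bv_{n-1}]\bigr|\le\sqrt n\prod_j\frac{\|\bv_j\|_1}2 .
\end{equation}
Indeed, a vector in $V$ of $\ell^1$ norm $2$ is a convex combination of differences $\be_x-\be_y$. For $n-1$ such differences, the determinant is $\pm\sqrt n$ if the pairs $\{x,y\}$ form a spanning tree, and is $0$ otherwise.

\section{The Centered Spike Process}
\label{sec:main}

We introduce an auxiliary cost for each pair consisting of a frame function and a spike location. We bound its sum over the frame from below, and its average over the locations from above.

In Sections~\ref{sec:row}--\ref{sec:entropy} and the Appendix we write
\[
\eps=p/2\in[0,1/4],\qquad q=2^\eps .
\]
At $\eps=0$, quotients of the form $0/0$ denote their limits as $\eps\downarrow0$.

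\subsection{A lower bound at each location}
\label{sec:row}

For $\lambda>0$ and $w\ge0$ put
\[
\omega_\lambda(w)=\lambda^2-(\lambda-w)_+^2 .
\]
As a function of $w$, this is nondecreasing and concave and vanishes at $0$, so it is subadditive. As a function of $\lambda^2$, it is nondecreasing and concave. For $\psi\in L_0^2(\mu)$ and $x\in[n]$ define
\[
T_{\psi,x}(\lambda)=\min\Bigl\{\psi(x)^2,\ \sum_y\mu_y\,\omega_\lambda\bigl((-\psi(x)\psi(y))_+\bigr)\Bigr\}.
\]
This function is nonnegative, and it too is nondecreasing and concave in $\lambda^2$. For $0<\alpha<\beta$ let
\[
G_{\alpha,\beta}(\lambda)=\int_\alpha^\beta\min(\lambda^2,z^{-2})\dd z=
\begin{cases}
(\beta-\alpha)\lambda^2,&\lambda\le1/\beta,\\
2\lambda-\alpha\lambda^2-1/\beta,&1/\beta\le\lambda\le1/\alpha,\\
1/\alpha-1/\beta,&\lambda\ge1/\alpha .
\end{cases}
\]

\begin{lem}
\label{lem:row}
For every Parseval frame of $L^2_0(\mu)$, every $x$, and every $\lambda>0$,
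\[
\sum_jT_{\psi_j,x}(\lambda)\ge G_{\mu_x,1}(\lambda).
\]
\end{lem}

\begin{proof}
First let $1\le\lambda\le1/\mu_x$. Let $J$ be the set of $j$ for which the second term attains the minimum in $T_{\psi_j,x}(\lambda)$. The operator $Pf=f-\sum_{j\in J}\langle f,\psi_j\rangle\psi_j$ on $L^2(\mu)$ lies between $0$ and the identity, so $P^2\le P$. Put $R=P(1_{\{x\}}/\mu_x)$, that is,
\[
R(y)=\frac{1_{\{x=y\}}}{\mu_x}-\sum_{j\in J}\psi_j(x)\psi_j(y).
\]
Then $ER=1$. By $P^2\le P$ and \eqref{eq:kernel},
\[
ER^2\le R(x)=1+\sum_{j\notin J}\psi_j(x)^2 .
\]
For $y\ne x$ we have $R(y)\le\sum_{j\in J}w_j(y)$, where $w_j(y)=(-\psi_j(x)\psi_j(y))_+$. Hence
\[
2\lambda R(y)-R(y)^2\le\omega_\lambda\Bigl(\sum_{j\in J}w_j(y)\Bigr)\le\sum_{j\in J}\omega_\lambda(w_j(y)).
\]
For $y=x$ the left side is at most $\lambda^2$. Averaging over $y$ gives
\[
2\lambda-1-\sum_{j\notin J}\psi_j(x)^2\le\mu_x\lambda^2+\sum_{j\in J}T_{\psi_j,x}(\lambda),
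\]
which is the claim. The range $\lambda>1/\mu_x$ follows by monotonicity. For $\lambda<1$, concavity in $\lambda^2$ gives $T_{\psi_j,x}(\lambda)\ge\lambda^2T_{\psi_j,x}(1)$, and the claim follows from the case $\lambda=1$.
\end{proof}

For a Haar system, Lemma~\ref{lem:row} is an equality when $\lambda$ is a power of $2$, but in general not in between. The next lemma removes this loss. For $T=T_{\psi,x}$, define $\widehat T$ by requiring that $\widehat T(\lambda)-2\lambda$ be the largest minorant of $T(\lambda)-2\lambda$ on $(0,\infty)$ that is \emph{convex as a function of $\lambda^2$}. Since $-2\lambda$ is one such minorant, $0\le\widehat T\le T$.

\begin{lem}
\label{lem:envelope}
Under the assumptions of Lemma~\ref{lem:row}, $\ \sum_j\widehat T_{\psi_j,x}\ge G_{\mu_x,1}$.
\end{lem}

\begin{proof}
We regard all functions as functions of $t=\lambda^2$, and write $T_j=T_{\psi_j,x}$ and $G=G_{\mu_x,1}$.

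We first check that the continuous function $\widehat T_j$ is concave. Near a point where $\widehat T_j<T_j$, the convex minorant is affine, so $\widehat T_j$ is $2\sqrt t$ plus an affine function. At a point where $\widehat T_j=T_j$, a supporting line of $T_j$ also lies above $\widehat T_j$. Thus at every point some line touches $\widehat T_j$ and lies locally above it. This implies concavity. Otherwise $\widehat T_j$ minus one of its chords would have a negative interior minimum. The touching line would force this difference to be constant near its leftmost minimizer, a contradiction.

Next, $2\sqrt t=\int_0^\infty\min(t,z^{-2})\dd z$. So $2\sqrt t-G$ is an integral of concave functions, and $G-2\sqrt t$ is convex. By Lemma~\ref{lem:row},
\[
T_1-2\sqrt t\ \ge\ (G-2\sqrt t)-\sum_{j\ge2}T_j .
\]
The right side is convex, so we may replace $T_1$ by $\widehat T_1$. Since $\widehat T_1$ is concave, the same argument then applies to $T_2$, and so on.
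\end{proof}

We integrate this inequality against the measure
\[
\mathrm d\nu(\lambda)=\kappa\lambda^{\eps-2}\dd\lambda\quad(\lambda>0),\qquad
\kappa=\frac{\eps(1-\eps^2)}{2(q-1)} .
\]
Since $\int\min(\lambda^2,z^{-2})\dd\nu(\lambda)=\eps z^{-1-\eps}/(q-1)$, we have
\begin{equation}
\label{eq:intG}
\int G_{\alpha,\beta}\dd\nu=\frac{\alpha^{-\eps}-\beta^{-\eps}}{q-1},
\qquad\text{and so}\qquad
\sum_x\mu_x\int G_{\mu_x,1}\dd\nu=\HC_p(\mu).
\end{equation}

\subsection{An upper bound for each frame function}

We need a few constants. Put $\theta(v)=(4-v^2)/3$ for $1\le v\le2$, and
\begin{align*}
\gamma&=\int_1^2\theta\dd\nu,&
\delta&=\int_1^2\tfrac23(v-1)(2-v)\dd\nu(v),\\
a&=\frac12\Bigl(\int_0^1v^2\dd\nu(v)+\gamma\Bigr),&
b&=\nu([1,\infty))-\gamma .
\end{align*}
Integrating the powers gives
\begin{equation}
\label{eq:constants}
a=\frac{\eps(2-q)}{3(q-1)},\qquad b=\frac{\eps(2q-1)}{3(q-1)},\qquad
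\delta=1-\frac{\eps(q+1)}{3(q-1)} .
\end{equation}
For $r>0$ let
\[
k(r)=\frac1{2ar}\Bigl(\int_0^1\omega_v(r)\dd\nu(v)+\gamma\,\omega_1(r)\Bigr).
\]
The following lemma is the only place where $p\le1/2$ is needed. It is proved in Appendix~\ref{app:scalar}.

\begin{lem}
\label{lem:scalar}
Let $E_+$ and $E_-$ be expectations for two finitely supported laws of a variable $r>0$, with $E_+r+E_-r=2$. Put $K_\pm=E_\pm k(r)$. Then
\[
\sum_\pm E_\pm\Bigl[(aK_\mp+b)\,r^\eps+\min(\delta r^{\eps-1},\gamma r^\eps)\Bigr]\le\sum_\pm E_\pm r^{2\eps-1}.
\]
Equality requires $r=1$ almost surely under both laws.
\end{lem}

\begin{lem}
\label{lem:column}
If $\psi\in L^2_0(\mu)$ and $0<E\psi^2\le1$, then
\[
\sum_x\mu_x\int\widehat T_{\psi,x}\dd\nu\le E|\psi|^p .
\]
Equality requires that $E\psi^2=1$ and that $|\psi|$ be constant on its support.
\end{lem}

\begin{proof}
Put $\rho=E\psi^2$, $m=\rho/E|\psi|$, and $r_y=|\psi(y)|/m$. Since $E\psi=0$, the weights $2\mu_y|\psi(y)|/E|\psi|$ define a probability law on each of the sets $\{\pm\psi>0\}$. Let $E_\pm$ be the corresponding expectations. For any function $F$,
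\begin{equation}
\label{eq:bias}
\sum_{y:\ \pm\psi(y)>0}\mu_yF(r_y)=\frac\rho{2m^2}\,E_\pm\frac{F(r)}r .
\end{equation}
The choice $F(r)=r^2$ shows that $E_+r+E_-r=2$.

If $\psi(x)=0$, then $\widehat T_{\psi,x}=0$. Fix $x$ with $\pm\psi(x)>0$, write $T=T_{\psi,x}$, and substitute $\lambda=m^2r_xv$. Homogeneity of $\omega$ and \eqref{eq:bias} give
\[
T(\lambda)=m^2r_x^2\min\{1,\Theta(v)\},\qquad
\Theta(v)=\frac\rho2\,E_\mp\frac{\omega_v(r)}r .
\]
For $1\le v\le2$ we have $v^2=\theta\cdot1+(1-\theta)\cdot4$ and $v-\theta-2(1-\theta)=(v-1)(2-v)/3$. On this interval we bound the convex minorant by the chord between $v=1$ and $v=2$. Elsewhere we use $\widehat T\le T$. This gives
\begin{equation}
\label{eq:three}
\frac{\widehat T(\lambda)}{m^2r_x^2}\le
\begin{cases}
\Theta(v),&v\le1,\\[2pt]
\theta\,\Theta(1)+1-\theta+\dfrac{2(v-1)(2-v)}{3r_x},&1\le v\le2,\\[6pt]
1,&v\ge2 .
\end{cases}
\end{equation}
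The left side is always at most $1$, so the middle line remains valid with its last term replaced by $\theta$. We integrate both versions and take the smaller result. Since $\mathrm d\nu(\lambda)=(m^2r_x)^{\eps-1}\mathrm d\nu(v)$ and $\int_0^1\Theta\dd\nu+\gamma\Theta(1)=\rho aK_\mp$, we obtain
\[
\int\widehat T\dd\nu\le m^pr_x\Bigl[(\rho aK_\mp+b)\,r_x^\eps+\min(\delta r_x^{\eps-1},\gamma r_x^\eps)\Bigr].
\]
Now average over $x$ with \eqref{eq:bias}, use $\rho\le1$, and apply Lemma~\ref{lem:scalar}:
\[
\sum_x\mu_x\int\widehat T_{\psi,x}\dd\nu\le\frac{\rho\,m^p}{2m^2}\sum_\pm E_\pm r^{p-1}=E|\psi|^p .
\]
As $aK_\pm>0$, equality requires $\rho=1$. By Lemma~\ref{lem:scalar} it also requires $r=1$ on the support.
\end{proof}

\subsection{Sparsity is bounded below by entropy}
\label{sec:entropy}

\begin{thm}
\label{thm:entropy}
Let $0\le p\le1/2$. For every law $\mu$ and every Parseval frame $\psi_1,\dots,\psi_N$ of $L^2_0(\mu)$,
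\begin{equation}
\label{eq:main}
\sum_{j=1}^NE|\psi_j|^p\ \ge\ \HC_p(\mu).
\end{equation}
Equality holds if and only if the nonzero $\psi_j$ form a Haar system for $\mu$.
\end{thm}

\begin{proof}
Discard the zero functions. Lemma~\ref{lem:column}, Lemma~\ref{lem:envelope}, and \eqref{eq:intG} give
\[
\sum_jE|\psi_j|^p\ge\sum_x\mu_x\int\sum_j\widehat T_{\psi_j,x}\dd\nu
\ge\sum_x\mu_x\int G_{\mu_x,1}\dd\nu=\HC_p(\mu).
\]
In a Haar system, a point of mass $2^{-\ell}$ has nonzero coefficients of magnitudes $2^{i/2}$ for $0\le i<\ell$. Their $p$th powers sum to $(\mu_x^{-\eps}-1)/(q-1)$, so equality holds.

Conversely, suppose that equality holds. Let $S_j$ be the support of $\psi_j$ and put $s_j=\mu(S_j)$. By Lemma~\ref{lem:column}, $\psi_j$ takes each of the values $\pm s_j^{-1/2}$ on a set of mass $s_j/2$. We call these two sets its \emph{sign sets}.

For $x\in S_j$, the three lines of \eqref{eq:three} become $v^2/2$, $\ 2v-v^2/2-1$, and $1$, with $v=s_j\lambda$. That is, $\widehat T_{\psi_j,x}\le G_{s_j/2,s_j}$. Hence
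\[
\sum_{j:\,x\in S_j}G_{s_j/2,s_j}\ge G_{\mu_x,1}.
\]
By \eqref{eq:intG}, $\int G_{s_j/2,s_j}\dd\nu=s_j^{-\eps}=|\psi_j(x)|^p$. So equality in \eqref{eq:main} forces equality in the last display for all $x$ and $\lambda$. Differentiating twice in $\lambda^2$ shows that the intervals $[s_j/2,s_j]$ with $x\in S_j$ tile $[\mu_x,1]$. Thus the supports containing $x$ have masses $1,1/2,\dots,2\mu_x$, each occurring once. We say that $\psi_j$ has \emph{level} $i$ if $s_j=2^{-i}$. There is exactly one function of level $0$.

Fix $x$. By \eqref{eq:kernel}, the sets $\{y:\psi_j(x)\psi_j(y)<0\}$ cover $[n]\setminus\{x\}$. Their masses sum to $1-\mu_x$, so they are disjoint. For each $y\ne x$, therefore, exactly one product $\psi_j(x)\psi_j(y)$ is negative, say equal to $-2^l$. The positive products are distinct powers of $2$, and by \eqref{eq:kernel} they sum to $2^l-1$. So they are $1,2,\dots,2^{l-1}$.

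It follows that two points in the support of a function of level $i\ge1$ lie in a common sign set of level $i-1$. Supports of the same level are disjoint. So the whole support lies in one sign set of level $i-1$, and equals it because the masses agree. Finally, suppose that a sign set of level $i$ is not a singleton. Its points have mass less than $2^{-i-1}$, so it is the support of a unique function of level $i+1$. The frame is therefore a Haar system.
\end{proof}

\subsection{The BSB among $\OG(n)$}

\begin{thm}
\label{thm:haar}
Let $0\le p\le1/2$. Every $B\in\OG(n)$ satisfies
\[
\Cost_p(B\,|\,\bX^\circ)\ge\frac{1-n^{-p/2}}{2^{p/2}-1},
\]
where the right side is $\log n$ at $p=0$. Equality holds if and only if $n$ is a power of $2$ and $B$ is a Haar basis. In particular, for $n=2^L$ the BSBs among $\OG(n)$ are exactly the Haar bases. For general $n$ and $0<p\le1/2$,
\[
\min_{B\in\OG(n)}\Cost_p(B\,|\,\bX^\circ)=\frac1{2^{p/2}-1}+O(n^{-p/2}).
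\]
\end{thm}

\begin{proof}
Let $\bb_j$ be the columns of $B$. Apply Theorem~\ref{thm:entropy} with uniform $\mu$ to $\psi_j(x)=\sqrt n\,\bb_j^T(\be_x-\bone/n)$, and divide by $n^{p/2}$. This gives the bound, which a Haar basis attains.

Note that $E\psi_j^2$ is the squared length of the projection of $\bb_j$ onto $V$. In the case of equality, this number is $1$ for $n-1$ indices and $0$ for the remaining one. So one column is $\pm\bone/\sqrt n$, and the others are the vectors $\psi_j/\sqrt n$ of a Haar system.

For the upper bound, cut $[n]$ into blocks whose sizes $n_1<n_2<\cdots$ are distinct powers of $2$. Take the zero-sum Haar vectors of each block. Their total $\ell^p$ cost is at most $n/(2^{p/2}-1)$. For each $i\ge2$, add a zero-sum unit vector that is constant on block $i$, constant on the union of the earlier blocks, and zero elsewhere. It has fewer than $2n_i$ nonzero entries, so by H\"older's inequality it costs at most $(2n_i)^{1-p/2}$. These costs sum to $O(n^{1-p/2})$. Together with $\bone/\sqrt n$ we have an orthonormal basis, and $\Cost_p$ is the total cost of its zero-sum vectors divided by $n$.
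\end{proof}

The same proof gives the lower bound for any Parseval frame of $\R^n$, so redundancy does not reduce the cost of the frame coefficients below that of a Haar basis. The theorem also applies to the two processes of \cite{Saito}.

\begin{cor}
Let $n=2^L$ and $0\le p\le1/2$.
\begin{enumerate}
\item The sparsest KLBs of the simple spike process are exactly the Haar bases.
\item If the DC component is removed from each realization of the generalized spike process, the BSBs among $\OG(n)$ are exactly the Haar bases.
\end{enumerate}
\end{cor}

\begin{proof}
A KLB $B$ consists of $\bone/\sqrt n$ and an orthonormal basis of $V$, so $\Cost_p(B\,|\,\bX)=n^{-p/2}+\Cost_p(B\,|\,\bX^\circ)$. The process in the second statement is $Z\bX^\circ$, and its cost is $E|Z|^p\,\Cost_p(B\,|\,\bX^\circ)$.
\end{proof}

\subsection{Larger exponents}

Neither theorem extends to the whole range $p\le1$.

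\begin{prop}
\label{prop:large}
\begin{enumerate}
\item If $2\log(4/3)<p\le1$, then \eqref{eq:main} fails for some law on two points.
\item For $p=1$ and $n=2^L\ge4$, a Haar basis is not a BSB of $\bX^\circ$ among $\OG(n)$.
\item For every $n$,
\[
2\Bigl(1-\frac1n\Bigr)n^{-1/(n-1)}\le\min_{B\in\OG(n)}\Cost_1(B\,|\,\bX^\circ)\le\Cost_1(I_n\,|\,\bX^\circ)=2\Bigl(1-\frac1n\Bigr).
\]
Thus the optimal $\ell^1$ cost tends to $2$, while that of the Haar basis tends to $1+\sqrt2$.
\end{enumerate}
\end{prop}

\begin{proof}
1. Write $\eps=p/2$, take $\mu=(\frac{1-t}2,\frac{1+t}2)$, and let $\psi$ be a unit vector of $L^2_0(\mu)$. Then
\begin{align*}
E|\psi|^p&=\mu_1^{1-\eps}\mu_2^\eps+\mu_1^\eps\mu_2^{1-\eps}=1-2\eps(1-\eps)t^2+O(t^4),\\
\HC_p(\mu)&=1-\frac{2^\eps}{2(2^\eps-1)}\,\eps(1-\eps)t^2+O(t^4).
\end{align*}
If $2^\eps>4/3$, the first quantity is the smaller for small $t\ne0$.

2. Three Haar vectors are supported on a given dyadic block of four points. Replace them by
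\[
(1,-1,0,0)/\sqrt2,\qquad(1,1,-2,0)/\sqrt6,\qquad(1,1,1,-3)/\sqrt{12}.
\]
Their total $\ell^1$ norm drops from $2+2\sqrt2>4.82$ to $\sqrt2+\sqrt{8/3}+\sqrt3<4.78$.

3. Let $\bv_j$ be the projection of $\bb_j$ onto $V$, so that $\Cost_1(B\,|\,\bX^\circ)=\frac1n\sum_j\|\bv_j\|_1$. The $\bv_j$ form a Parseval frame of $V$. Omitting one of them in turn gives $n$ determinants of the form \eqref{eq:schinzel}, and by the Cauchy--Binet formula their squares sum to $1$. One of them is at least $n^{-1/2}$ in absolute value. For the corresponding $n-1$ vectors, \eqref{eq:schinzel} gives $\prod(\|\bv_j\|_1/2)\ge1/n$. The AM--GM inequality gives the lower bound. The value at $I_n$ is immediate.
\end{proof}

\subsection{The BSB among $\SL^\pm(n,\R)$}

Let $\mathcal D_0$ be the set of $B\in\SL^\pm(n,\R)$ such that $B^{-1}$ has first row $\bone^T/\sqrt n$ and all other rows in $V$. These transformations keep the DC coordinate and preserve volume within $V$.

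\begin{prop}
\label{prop:SL}
Let $0<p<1$. The process $\bX^\circ$ has no BSB among $\SL^\pm(n,\R)$. Among $\mathcal D_0$, the least cost is $2(1-1/n)\,n^{-p/(2n-2)}$. It is attained exactly when the last $n-1$ rows of $B^{-1}$ are the differences $n^{-1/(2n-2)}(\be_x-\be_y)^T$ along the edges of a spanning tree of $[n]$.
\end{prop}

\begin{proof}
The cost is always positive. It tends to $0$ if $B^{-1}$ multiplies $V$ by $t\downarrow0$ and $\bone$ by $t^{1-n}$. This proves the first claim.

Let $B\in\mathcal D_0$, and let $\bv_j$ be the last $n-1$ rows of $B^{-1}$. Apply subadditivity of $t^p$ to the positive and the negative entries separately. This gives $\|\bv_j\|_p^p\ge2(\|\bv_j\|_1/2)^p$, with equality exactly for multiples of some $\be_x-\be_y$. By \eqref{eq:schinzel}, $\prod_j(\|\bv_j\|_1/2)\ge n^{-1/2}$, and AM--GM gives the stated bound. Equality requires differences with the common scale $n^{-1/(2n-2)}$. Such rows give determinant $\pm1$ exactly when they form a spanning tree.
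\end{proof}

\subsection{Comparison with the LSDB}

\begin{prop}
\label{prop:LSDB}
Let $n=2^L\ge8$. In any LSDB among $\OG(n)$, the coordinates of $\bX^\circ$ have mutual information less than $\log e$ and sparsity cost $(1-1/n)^p+(n-1)n^{-p}$. In any BSB among $\OG(n)$ with $p\le1/2$, their mutual information is at least $L(L-1)/2$.
\end{prop}

\begin{proof}
Translation does not change entropies, so the LSDBs are the two bases recalled in Section~\ref{sec:review}. Both act as the identity on $V$, which gives the sparsity cost. The joint entropy is $L$, and the mutual information is $(n-1)\log\frac n{n-1}<\log e$.

A Haar basis has $2^i$ coordinates of level $i$ for $0\le i<L$. Each takes two nonzero values, each with probability $2^{-i-1}$, and so has entropy at least $(i+1)2^{-i}$. The marginal entropies therefore sum to at least $L(L+1)/2$. Subtracting $L$ finishes the proof.
\end{proof}

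\section{Discussion}
\label{sec:disc}

Centering moves each realization by only $n^{-1/2}$. Yet for dyadic $n$ and $p\le1/2$ it changes the BSB from the standard basis to the Haar basis. Since the process has no notion of neighboring positions, the cost cannot prefer one balanced tree to another. What it does select is binary splitting into equal halves at every scale.

Two conclusions of \cite{BS,Saito} about the stability of the BSB depend on leaving the mean in. After centering, the BSB depends on $p$ (Proposition~\ref{prop:large}). It is also sensitive to orthonormality: spanning trees need fewer than two nonzero coefficients on average, while orthonormal bases need at least $\log n$. On the other hand, the distinction drawn there between sparsity and independence becomes stronger. By Proposition~\ref{prop:LSDB}, for $p\le1/2$ the optimum for either criterion is worse under the other by a factor that is unbounded in $n$.

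We have not determined the largest interval $[0,p_*]$ on which \eqref{eq:main} always holds. Our results give
\[
1/2\le p_*\le2\log(4/3)\approx0.830 .
\]
The exact BSB for non-dyadic $n$ and $p>0$ is also open, and the unbalanced Haar systems of \cite{GS} are natural candidates. A further problem is the centered version of the multiple spike process proposed in \cite{Saito}. Its realizations are in general affinely dependent, so \eqref{eq:kernel} is no longer available.

\appendix
\section{Proof of Lemma~\ref{lem:scalar}}
\label{app:scalar}

\begin{proof}
\emph{Step 1: preliminaries.}
From \eqref{eq:constants} and $\coth u\ge1/u$,
\[
a+b=1-\delta,\qquad 2a=1-\eps-\delta,\qquad
0<\delta=1-\frac\eps3\coth\frac{\eps\ln2}2\le1-\frac2{3\ln2}<\frac1{25}.
\]
The function $\omega_v(r)/r$ equals $2v-r$ for $r\le v$ and $v^2/r$ for $r\ge v$. Hence $k$ is $C^1$, convex and decreasing, and
\begin{equation}
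\label{eq:k}
k(r)=\frac1r\quad(r\ge1),\qquad
ak''(r)=r^{-3}\!\int_0^rv^2\dd\nu(v)=\frac{\eps(1-\eps)}{2(q-1)}\,r^{\eps-2}\quad(r<1).
\end{equation}

Let $h(r)=\delta r^{\eps-1}$ for $r\ge1/20$, and continue $h$ to $(0,1/20)$ along its tangent line. Since $1/4\le v^{\eps-2}\le1$ on $[1,2]$, we have $\gamma\le5\kappa/9$ and $\delta\ge\kappa/36$, so $\gamma\le20\delta$. For $r\le1/20$ this gives $\gamma r^\eps\le h(1/20)\le h(r)$. Thus $\min(\delta r^{\eps-1},\gamma r^\eps)\le h(r)$ for all $r>0$.

Define
\begin{align*}
g(r)&=r^{2\eps-1}-h(r)-(1-\delta)r^\eps-ak(r)+ar,\\
\chi(r)&=\eps\,(k(r)-1)+1-r^\eps,\qquad f(r)=(r^\eps-1)/\eps .
\end{align*}
These functions are $C^1$ and piecewise $C^2$. They satisfy $g(1)=g'(1)=\chi(1)=0$ and $\chi'(1)=-2\eps$. Also $\chi\le0$ on $[1,\infty)$.

\medskip
\emph{Step 2: reduction to functions of one variable.}
Put $\sigma_\pm=E_\pm r^\eps$. Replace the minimum in the lemma by $h$, and use $E_+r+E_-r=2$. The right side of the lemma minus its left side is then at least
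\[
E_+g+E_-g-a\bigl[(\sigma_+-1)(K_--1)+(1-\sigma_-)(1-K_+)\bigr].
\]
By symmetry we may assume $E_\pm r=1\pm t$ with $0\le t<1$. Put $\tau=f(1+t)$, so that $\tau\ge0$ and $\eps\tau\le q-1$. Jensen's inequality gives
\[
K_-\ge1,\qquad\sigma_-\le1,\qquad\sigma_+-1\le\eps\tau,\qquad
1-K_+\le\frac t{1+t}\le\ln(1+t)\le\tau .
\]
So the expression in square brackets is at most $\tau E_-\chi$. With $g_\tau=g-a\tau\chi$, it suffices to prove
\begin{equation}
\label{eq:goal}
E_+g+E_-g_\tau\ge0,
\end{equation}
with equality only if $r=1$ under both laws.

\medskip
\emph{Step 3: the range $r>1$.}
Here
\[
\frac{g''(r)}{2(1-\eps)}=(1-2\eps)r^{2\eps-3}-\delta\Bigl(1-\frac\eps2\Bigr)r^{\eps-3}-\frac a{1-\eps}\,r^{-3}+\frac{(1-\delta)\eps}2\,r^{\eps-2}.
\]
Bound the powers in the two negative terms by $r^{2\eps-3}$, and use $a/(1-\eps)\le\frac12-\frac12\delta(1+\eps)$. This gives
\[
\frac{g''(r)}{2(1-\eps)\,r^{3\eps-3}}\ge\frac{1-\delta}2\bigl[(1-2\eps)r^{-\eps}+\eps r^{1-2\eps}\bigr]-\eps r^{-\eps}.
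\]
By weighted AM--GM, the square bracket is at least $1-\eps$. So the right side is at least $\frac{12}{25}\cdot\frac34-\frac14=0.11$. On the other hand, Bernoulli's inequality gives
\[
(f^2)''(r)=2r^{2\eps-2}\Bigl[1-\frac{1-\eps}\eps(1-r^{-\eps})\Bigr]\le2r^{3\eps-3}.
\]
Integrating twice from $1$, we obtain
\begin{equation}
\label{eq:right}
g_\tau(r)\ge g(r)\ge0.11\,(1-\eps)f(r)^2\qquad(r\ge1).
\end{equation}

\medskip
\emph{Step 4: the range $r<1$.}
By \eqref{eq:k}, $\eps\tau\le q-1$ and $a\le1/2$, for $r\ne1/20$ we have
\begin{multline*}
\frac{g_\tau''(r)}{2(1-\eps)\,r^{\eps-2}}\ge
\Bigl[(1-2\eps)r^{\eps-1}-\delta\Bigl(1-\frac\eps2\Bigr)\frac{1_{\{r>1/20\}}}r\Bigr]\\
+\frac{(1-\delta)\eps}2-\frac{q\eps}{4(q-1)}-\frac{q-1}4 .
\end{multline*}
The square bracket is nonincreasing on $(0,1]$. Indeed, it decreases on $(0,1/20)$ and jumps downward at $1/20$. Beyond that point its derivative is negative, because $(1-2\eps)(1-\eps)r^\eps\ge\frac38\,20^{-1/4}>\delta$. The right side is therefore at least its value at $r=1$, namely
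\[
1-\frac32\eps-\delta-\frac\eps{4(1-2^{-\eps})}-\frac{2^\eps-1}4
\ \ge\ 1-0.375-0.04-0.393-0.048=0.144 .
\]
Here the last two subtracted terms increase with $\eps$, and we have bounded them by their values at $\eps=1/4$.

Since $r^{\eps-2}\ge1$, $g_\tau(1)=0$ and $g_\tau'(1)=2a\eps\tau\le(1-\eps)\tau/4$, Taylor's formula gives
\begin{equation}
\label{eq:left}
g_\tau(r)\ge(1-\eps)\Bigl[0.144\,(1-r)^2-\frac\tau4(1-r)\Bigr]\ge-0.109\,(1-\eps)\tau^2\qquad(r\le1).
\end{equation}
The last step uses $1/(64\cdot0.144)<0.109$.

\medskip
\emph{Step 5: conclusion.}
Step 3, together with Step 4 for $\tau=0$, shows that $g$ is strictly convex on $(0,\infty)$. By Jensen's inequality and \eqref{eq:right},
\[
E_+g\ge g(1+t)\ge0.11\,(1-\eps)\tau^2 .
\]
By \eqref{eq:right} and \eqref{eq:left}, $E_-g_\tau\ge-0.109\,(1-\eps)\tau^2$. Adding these proves \eqref{eq:goal}. Equality forces $\tau=0$, and then $E_+g=E_-g=0$. Since $g>0$ except at $r=1$, both laws are concentrated at $1$.
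\end{proof}

\end{document}
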